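\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}

\title[Single-input controllability of KdV-type equations]{A fast mean flow approach to global controllability of the periodic KdV and Kawahara equations by one mass-injecting input}
\author{Claude}
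\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We consider the KdV and Kawahara equations on the torus with a force $a(t)\phi(x)$. The profile $\phi$ is fixed, so the control is one real function of time. Let $s\ge2$ be an integer, and let $\phi$ be nonzero and nonnegative, with Fourier coefficients $\hat\phi_n=O(|n|^{-s})$. We characterize controllability in $H^s$, for states of any size and in any prescribed time. Approximate controllability holds if and only if $\phi$ has no period smaller than $2\pi$. Exact controllability holds if and only if $\liminf |n|^s|\hat\phi_n|>0$. The support of $\phi$ may be arbitrarily small. The proof drives the mean of the solution to a very large negative value and back, while a modified energy keeps the rest of the solution in a compact set. For KdV we also prove that the mass-preserving force $a(t)\sin x$ gives approximate controllability among mean-zero states, provided the time is not prescribed.
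\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model description}
Let $\T=\R/2\pi\Z$. This article concerns the equations
\begin{equation}\label{free}
\partial_tu+\cL u+u\,\partial_xu=0,\qquad \cL=(-1)^{j+1}\partial_x^{2j+1},\qquad j\in\{1,2\},
\end{equation}
for a real function $u(t,x)$, $x\in\T$. They are the Korteweg--de Vries (KdV) equation when $j=1$ and the Kawahara equation when $j=2$. Both are reversible under $(t,x)\mapsto(-t,-x)$. Both are Galilean invariant: the mean of $u$ acts on the rest of the wave as a uniform current.

\subsection{The control problem}
We fix a real profile $\phi$ and study
\begin{equation}\label{ctrl}
\partial_tu+\cL u+u\,\partial_xu=a(t)\phi(x),\qquad u(0)=u^0,
\end{equation}
where the input $a$ belongs to $L^2((0,T);\R)$.

\begin{definition}
Equation \eqref{ctrl} is approximately controllable in $H^s$ in time $T$ if, for all $u^0,u^1\in H^s(\T)$ and $\varepsilon>0$, some input $a$ has a solution $u\in C([0,T];H^s)$ with $\|u(T)-u^1\|_s\le\varepsilon$. It is exactly controllable if one can always achieve $u(T)=u^1$.
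\end{definition}

Two inputs, acting on $\sin x$ and $\cos x$, give approximate controllability among mean-zero states \cite{Che23,AM25}. Mondal \cite{Mon25} obtained controls with an affine structure from a linear test along a return trajectory, and observed that his construction needs four inputs instead of two. We ask whether \emph{one} input is enough, whether it can be localized, and whether the target can be reached exactly.

\subsection{Function spaces}
We write $[f]=\frac1{2\pi}\int_\T f$, $\hat f_n=[fe^{-inx}]$, $\langle f,h\rangle=[fh]$ and
\[
\|f\|_\alpha^2=\sum_{n\in\Z}\max(1,|n|)^{2\alpha}|\hat f_n|^2,\qquad \|f\|=\|f\|_0 .
\]
The mean-zero subspace of $H^\alpha=H^\alpha(\T)$ is $H^\alpha_0$. We set $\Pi f=f-[f]$, and $\partial_x^{-1}$ denotes the mean-zero primitive. A dot denotes a time derivative. Throughout, $s\ge2$ is an integer and $\sigma=s+\frac14$.

\subsection{Main result}
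We make two assumptions on the profile:
\begin{equation}\label{hyp}
\sup_{n\neq0}|n|^s|\hat\phi_n|<\infty,\qquad\qquad \min_\T\phi>-\tfrac12[\phi].
\end{equation}
The first ensures that the linear response to an $L^2$ input lies in $H^s$. The second forces $[\phi]>0$, and it holds for every nonzero $\phi\ge0$.

\begin{theorem}\label{main}
Let $j\in\{1,2\}$, let $s\ge2$ be an integer, let $\phi$ satisfy \eqref{hyp}, and let $T>0$.
\begin{itemize}
\item[(i)] Equation \eqref{ctrl} is approximately controllable in $H^s$ in time $T$ if and only if
\begin{equation}\label{gcd}
\gcd\{n\ge1:\hat\phi_n\ne0\}=1,
\end{equation}
that is, if and only if $\phi$ has no period in $(0,2\pi)$.
\item[(ii)] It is exactly controllable in $H^s$ in time $T$ if and only if
\begin{equation}\label{lower}
\liminf_{n\to\infty}n^s|\hat\phi_n|>0 .
\end{equation}
\end{itemize}
\end{theorem}

For example, part (i) applies to $\phi=1+\cos x$. The theorem also covers localized profiles.

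\begin{corollary}\label{cor}
Let $\omega\subset\T$ be a nonempty open interval of length at most $\pi$, let $j\in\{1,2\}$, and let $s\ge2$ be an integer. Every nonzero nonnegative $\phi\in C_c^\infty(\omega)$ gives approximate controllability in $H^s$ in every time. Some nonnegative $\phi$ supported in $\omega$, depending only on $s$ and $\omega$, gives exact controllability in $H^s$ in every time.
\end{corollary}

The profiles in Theorem~\ref{main} change the mass during the motion. For KdV we can dispense with this when the time is free.

\begin{theorem}\label{sine}
Let $j=1$ and $\phi=\sin x$, and let $s\ge2$ be an integer. For all $u^0,u^1\in H^s_0$ and $\varepsilon>0$ there are a time $T>0$ and an input $a$ such that the solution of \eqref{ctrl} satisfies $\|u(T)-u^1\|_s\le\varepsilon$.
\end{theorem}

\subsection{Main contributions of the present work}
Compared with \cite{Che23,AM25,Mon25}, Theorem~\ref{main} uses the smallest possible number of inputs, allows the force to have arbitrarily small support, and reaches the target exactly. Within the class \eqref{hyp} its conditions are necessary and sufficient. We know of no earlier global controllability result for these periodic equations with a single input.

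Passing from two inputs to one meets a quadratic obstruction, of the kind studied in \cite{BM18}. Let $\phi$ be smooth and nonconstant, and put $\psi=\phi\phi_x$, so that $\langle\phi,\psi\rangle=0$. If a solution of \eqref{ctrl} has the form $u=c(t)\phi+v$ with $\|v\|\le R$, then
\[
\frac d{dt}\langle u,\psi\rangle=\langle u,\cL\psi\rangle+\tfrac12\langle u^2,\psi_x\rangle
\le-c^2\|\psi\|^2+C|c|(1+R)+C(1+R)^2\le C'(1+R)^2 .
\]
To move by a fixed amount in the direction $\psi$ in a short time $T$, the solution must therefore travel a distance at least of order $T^{-1/2}$ from the line $\R\phi$. Already the first step of the usual saturation scheme produces only one sign of the new direction.

\subsection{Literature on dispersive equations}
\subsubsection{Well-posedness}
Low-regularity theories for \eqref{free} are developed in \cite{CKSTT03,Kat12}. We need only the energy method of \cite{BS75}, slowly varying frequency weights as in \cite{KT03}, and one differentiation by parts as in \cite{BIT11}.

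\subsubsection{Controllability}
With a localized, mass-preserving control that depends freely on $t$ and $x$, periodic KdV is locally exactly controllable \cite{RZ96}. It is globally exactly controllable in a time depending on the size of the data \cite{LRZ10}. The Kawahara equation is treated in \cite{ZZ15}. On an interval, Chapouly \cite{Cha09} proved small-time global controllability of KdV with boundary controls and a spatially constant force.

\subsection{Methodology and related literature}
\subsubsection{Finite-dimensional forces}
Control through a few modes goes back to Agrachev and Sarychev \cite{AS05}. The small-time version used in Section~\ref{sec:sat} follows \cite{Ner21a,Che23}. It was recently applied, with two inputs, to the Benjamin--Ono equation \cite{Zha26}. Agrachev \cite{Agr14} asked for Navier--Stokes controls that are both localized and finite-dimensional. Buffe, Duca and Parada \cite{BDP26} constructed them on the torus, with eight profiles in dimension two. For small-time global exact controllability of nonlinear Schr\"odinger equations with bilinear controls, see \cite{Ner26,BDR26}.

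\subsubsection{Return method}
Coron's method \cite[Chapter 6]{Cor07} gains controllability along an auxiliary trajectory. In the linear tests of \cite{Ner21b,Mon25}, that trajectory solves an inviscid equation, and the control space is large enough to cancel its self-interaction. Uniform flows serve as auxiliary trajectories in \cite{Cha09,NR25}. We take the idea of a uniform flow from these works. A single nonconstant profile, however, cannot create such a flow without also creating large waves.

\subsubsection{Our approach}
The control has three stages. The first drives the mean to $-M$, with $M$ large. In the second, the fluid passes the profile at speed $M$, and an input of frequency $kM$ acts on average on the $k$th Fourier mode alone. One input thus imitates several, and saturation applies. The third stage is the first one reversed.

The main difficulty is to bound the first stage independently of $M$. It creates a velocity gradient whose time integral is of order $\log M$, so the standard energy estimate loses a power of $M$. The sign condition in \eqref{hyp} keeps this loss small enough in $L^2$ for the Hamiltonian to become coercive. A negative mean flow has no linear resonances, and a modified energy then removes the loss altogether.

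\subsection{Structure of the paper}
Section~\ref{sec:wp} contains the well-posedness tools. Section~\ref{sec:avg} treats the second stage, and Section~\ref{sec:ramp} treats the first. Theorem~\ref{main} and Corollary~\ref{cor} are proved in Section~\ref{sec:main}, and Theorem~\ref{sine} in Section~\ref{sec:sine}.

\section{Existence and properties}\label{sec:wp}

\subsection{Weighted norms}
A \emph{weight} is a locally Lipschitz function $W$ on $[0,\infty)$ such that $W=1$ on $[0,1]$ and $W\le xW'\le\sigma W$ almost everywhere on $(1,\infty)$. Put $W_n=W(|n|)$ and $\|f\|_W^2=\sum W_n^2|\hat f_n|^2$, with scalar product $\langle\cdot,\cdot\rangle_W$. Then $\|f\|_1\le\|f\|_W\le\|f\|_\sigma$. The norms of $H^1$ and $H^2$ are examples.

An \emph{envelope} is a weight with $W(x)/x^s\to\infty$. Its closed balls are compact in $H^s$. In particular,
\begin{equation}\label{upgrade}
\sup_i\|f_i\|_W<\infty\ \text{ and }\ \|f_i\|_{-3}\to0\quad\Longrightarrow\quad\|f_i\|_s\to0 .
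\end{equation}
Conversely, every compact $K\subset H^s$ is bounded for some envelope. Indeed, choose $N_i\ge1$ with $N_{i+1}\ge2N_i$ such that $\sum_{|n|\ge N_i}|n|^{2s}|\hat f_n|^2\le2^{-i}$ on $K$. Then let $xW'/W$ equal $\sigma$ on the intervals $[N_i,2N_i]$ and $s$ elsewhere in $(1,\infty)$.

\begin{lemma}\label{prod}
With constants independent of the weight,
\begin{gather}
|nW_n^2-lW_l^2|\le C|n-l|\max(W_n,W_l)^2,\label{mv}\\
\sum_{n,l}\max(W_n,W_l)^2|\hat b_{n-l}\hat f_l\hat h_n|\le C\|b\|_W\|f\|_W\|h\|_W,\label{tri}\\
\|bf\|_W\le C\big(\|b\|_1\|f\|_W+\|b\|_W\|f\|_1\big),\label{alg}\\
|\langle(bf)_x,f\rangle_W|\le C\|b_x\|_W\|f\|_W^2,\qquad|\langle ff_x,f\rangle_W|\le C\|f\|_2\|f\|_W^2 .\label{comm}
\end{gather}
\end{lemma}

\begin{proof}
The mean value theorem gives \eqref{mv}. Since $W(2x)\le2^\sigma W(x)$, we have $W_n\le C(W_l+W_{n-l})$, and hence
\[
\max(W_n,W_l)^2\le C\big(W_nW_l+W_{n-l}(W_n+W_l)\big).
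\]
Young's inequality and $\sum|\hat f_n|\le C\|f\|_1$ now give \eqref{tri} and \eqref{alg}. The first bound in \eqref{comm} follows from \eqref{mv}, \eqref{tri} and the identity
\begin{equation}\label{ident}
2\langle(bf)_x,f\rangle_W=i\sum_{n,l}(nW_n^2-lW_l^2)\,\hat b_{n-l}\hat f_l\overline{\hat f_n}.
\end{equation}
For the second, symmetrize over the three frequencies $k_1+k_2+k_3=0$. If $|k_1|$ is the smallest, \eqref{mv} gives $|\sum_ik_iW_{k_i}^2|\le C|k_1|W_{k_2}W_{k_3}$. Finally, $\sum|k\hat f_k|\le C\|f\|_2$.
\end{proof}

\subsection{The Cauchy problem}
Smooth mean-zero solutions of \eqref{free} conserve $\|r\|_2^2+P(r)$, where
\[
P(r)=\big[-\tfrac53rr_x^2+\tfrac5{36}r^4\big]\quad(j=1),\qquad P(r)=-\tfrac13[r^3]\quad(j=2).
\]
In terms of the $L^2$ gradient $\nabla P$, this conservation law and translation invariance read
\begin{equation}\label{cons}
2\langle rr_x,r\rangle_2+\langle\nabla P(r),\cL r+rr_x\rangle=0,\qquad\langle\nabla P(r),r_x\rangle=0 .
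\end{equation}
If $\|r\|\le R$ and $X=1+\|r\|_2^2$, the Gagliardo--Nirenberg inequalities give
\begin{equation}\label{GN}
|P(r)|+\|\nabla P(r)\|\le C_RX^{5/8},\qquad\|r\|_1\le C_RX^{1/4}.
\end{equation}

\begin{proposition}\label{wp}
Let $b\in L^1((0,T);H^{\sigma+1})$, $e\in L^1((0,T);H_0^\sigma)$ and $r^0\in H^s_0$. The problem
\begin{equation}\label{gen}
r_t+\cL r+rr_x+(br)_x=e,\qquad r(0)=r^0,
\end{equation}
has a unique solution in $C([0,T];H^s_0)$. It depends continuously on $(r^0,b,e)$, and it is smooth if the data are. The quantity $\sup_t\|r\|_2$ is bounded in terms of $\|r^0\|_2$ and the norms of $b$ and $e$. The same statements hold backward in time.
\end{proposition}

\begin{proof}
Smooth data have a local smooth solution, by parabolic regularization. The $L^2$ identity and Gronwall's lemma bound $\|r\|$. By \eqref{comm}, \eqref{cons} and \eqref{GN},
\[
\frac d{dt}\big(\|r\|_2^2+P(r)\big)\le C(\|b\|_3+\|e\|_2)(1+\|r\|_2^2),
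\]
which bounds $\|r\|_2$. Next,
\begin{equation}\label{West}
\frac d{dt}\|r\|_W\le C(\|r\|_2+\|b\|_{\sigma+1})\|r\|_W+\|e\|_\sigma .
\end{equation}
The analogous estimates in higher Sobolev norms show that smooth solutions are global. Two solutions satisfy
\[
\frac d{dt}\|r-\tilde r\|\le C(\|r\|_2+\|\tilde r\|_2+\|b\|_2)\|r-\tilde r\|+C\|b-\tilde b\|_1\|\tilde r\|_1+\|e-\tilde e\|.
\]
Given a convergent sequence of smooth data, choose an envelope for the initial values. The solutions are Cauchy in $C([0,T];L^2)$, hence in $C([0,T];H^s)$ by \eqref{West} and \eqref{upgrade}. This proves existence. The integrated estimates pass to the limit, so the same argument proves continuity.

The difference estimate holds for all solutions in $L^\infty((0,T);H^2)$, because then $(\partial_t+\cL)(r-\tilde r)\in L^1((0,T);L^2)$. This gives uniqueness. Reversibility gives the backward statement.
\end{proof}

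The same difference estimate gives uniqueness for \eqref{ctrl} in $L^\infty((0,T);H^2)$.

\subsection{The moving frame}
In Sections~\ref{sec:avg}--\ref{sec:main} we assume \eqref{hyp} and normalize $[\phi]=1$. Then
\[
\phi=1+\Phi_x,\qquad\Phi\in H^\sigma_0,\qquad-\Phi_x\le\gamma\quad\text{for some }\gamma\in[1,\tfrac32).
\]
Put $y(t)=\int_0^t[u]\,dt'$ and $v(t,x)=u(t,x+y(t))-\dot y(t)$. Equation \eqref{ctrl} becomes
\begin{equation}\label{moving}
\ddot y=a,\qquad v_t+\cL v+vv_x=f:=a(t)\,\Phi_x(x+y(t)),\qquad[v]=0 .
\end{equation}
The symbol of $\cL$ is $-in^{2j+1}$. For integers $n\ne l$,
\begin{equation}\label{gap}
\frac{n^{2j+1}-l^{2j+1}}{n-l}\ge\frac{n^{2j}+l^{2j}}2\ge\frac{n^2+l^2}2 .
\end{equation}

\section{Averaged equation with finite-dimensional control}\label{sec:avg}

Let $\cR_t(v^0,g)$ be the value at time $t$ of the solution of
\begin{equation}\label{avg}
v_t+\cL v+vv_x=g,\qquad v(0)=v^0\in H^s_0 .
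\end{equation}

\subsection{Saturation}\label{sec:sat}
The argument of this subsection is that of \cite{Ner21a,Che23}. We include it because we need general sets of modes and continuity in a parameter.

\begin{lemma}\label{kick}
As $\theta\to0^+$,
\[
\cR_\theta(v+\theta^{-1/2}\zeta,\theta^{-1}\xi)-\theta^{-1/2}\zeta\longrightarrow v+\xi-\zeta\zeta_x\quad\text{in }H^s .
\]
The limit is uniform for $v$ in a compact subset of $H^s_0$ and for $\zeta,\xi$ in a bounded subset of a finite-dimensional space of mean-zero trigonometric polynomials.
\end{lemma}

\begin{proof}
Let $w(t)$ be the solution at time $\theta t$, minus $\theta^{-1/2}\zeta$. Then $w(0)=v$ and
\[
w_t+\theta(\cL w+ww_x)+\theta^{1/2}\big((\zeta w)_x+\cL\zeta\big)=\xi-\zeta\zeta_x .
\]
Choose an envelope for the compact set. By \eqref{comm}, $\frac d{dt}\|w\|_W\le C(1+\theta\|w\|_W^2)$ for smooth data. By approximation, $\|w\|_W$ is therefore uniformly bounded on $[0,1]$ for small $\theta$. The equation gives $\|w(1)-v-\xi+\zeta\zeta_x\|_{-3}\le C\theta^{1/2}$, and \eqref{upgrade} concludes the proof.
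\end{proof}

For the rest of this section assume \eqref{gcd}. Fix a finite set $\Gamma\subset\{n\ge1:\hat\phi_n\ne0\}$ with greatest common divisor $1$, and let $\cG=\operatorname{span}\{\cos kx,\sin kx:k\in\Gamma\}$.

\begin{proposition}\label{sat}
Let $K$ be a compact metric space and let $\Psi:K\to H^s_0$ be continuous. Let $w^0\in H^s_0$ and $\tau,\delta>0$. There are controls $g_p\in C_c^\infty((0,\tau);\cG)$, continuous in $p\in K$ for the $C^3$ norm, such that $\|\cR_\tau(w^0,g_p)-\Psi(p)\|_s<\delta$ for all $p$.
\end{proposition}

\begin{proof}
Call a continuous map $\psi:K\to H^s_0$ \emph{attainable} if it has the following property. For every compact $K'\subset H^s_0$ and every $\varepsilon>0$, there are $\theta\in(0,\varepsilon)$ and a continuous family $g_p\in L^1((0,\theta);\cG)$ with
\[
\|\cR_\theta(v,g_p)-v-\psi(p)\|_s<\varepsilon\qquad(v\in K',\ p\in K).
\]
Uniform limits of attainable maps are attainable. So are sums, by concatenating controls. Every continuous map into $\cG$ is attainable, by Lemma~\ref{kick} with $\zeta=0$.

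Suppose that $\zeta$ takes values in a finite-dimensional space of trigonometric polynomials, and that all its real multiples are attainable. Then $-\zeta\zeta_x$ is attainable. To see this, fix a small $\theta$ by Lemma~\ref{kick}. Concatenate a sufficiently accurate translation by $\theta^{-1/2}\zeta$, the free flow for time $\theta$, and a sufficiently accurate translation by $-\theta^{-1/2}\zeta$.

Let $\Lambda$ consist of $0$ and of the integers $n\neq0$ for which $c(p)\cos(nx+\alpha)$ is attainable for all $\alpha\in\R$ and all continuous real functions $c$. By splitting $c$ into its positive and negative parts, it suffices to check this for $c\ge0$. For nonzero $k,l\in\Lambda$, take
\[
\zeta=\sqrt c\,\big(\cos(kx+\alpha)+\cos lx\big),\qquad\tilde\zeta=\sqrt c\,\big(\sin(kx+\alpha)+\sin lx\big).
\]
Then $-\zeta\zeta_x-\tilde\zeta\tilde\zeta_x=c\,(k-l)\sin((k-l)x+\alpha)$, so $k-l\in\Lambda$. Since $\Lambda=-\Lambda$, it is a subgroup of $\Z$ containing $\Gamma$, and $\Lambda=\Z$. By Fourier truncation, every continuous $\psi$ is attainable.

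Apply this to $\psi=\Psi-\cR_\tau(w^0,0)$, with $K'$ the free trajectory of $w^0$ on $[0,\tau]$. Use the zero control on $(0,\tau-\theta)$ and the resulting controls on $(\tau-\theta,\tau)$. Finally, cut off and mollify in time. By Proposition~\ref{wp}, this changes the final states by a uniformly small amount.
\end{proof}

\subsection{Closeness of the solutions of \eqref{ctrl} and \eqref{avg} in a fast mean flow}

\begin{proposition}\label{close}
Let $g_p$ be as in Proposition~\ref{sat}. Let $M\to\infty$ along a sequence with $M\tau\in2\pi\Z$, and let $w_M\to w^0$ in $H^s_0$. There are smooth inputs $a_{M,p}$ that steer \eqref{ctrl} in time $\tau$ from $-M+w_M$ to $-M+F_M(p)$, where $F_M:K\to H^s_0$ is continuous and $F_M(p)\to\cR_\tau(w^0,g_p)$ uniformly on $K$.
\end{proposition}

\begin{proof}
Write $g_p=\sum_{|k|\in\Gamma}\hat\phi_k\alpha_k(t)e^{ikx}$, and set
\[
\beta(t)=-\sum_{|k|\in\Gamma}\frac{\alpha_k(t)}{k^2M^2}e^{ikMt},\qquad y=-Mt+\beta,\qquad a=\ddot\beta=\sum_{|k|\in\Gamma}\alpha_{k,M}(t)e^{ikMt}.
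\]
The function $\beta$ is real and vanishes near $0$ and $\tau$. Uniformly in $p$, we have $|\beta|+|\dot\beta|\le C/M$ and $\|\alpha_{k,M}-\alpha_k\|_{C^1}\le C/M$.

With $f$ as in \eqref{moving}, let $\zeta_t+\cL\zeta=f-g_p$ and $\zeta(0)=0$. For $n\neq0$,
\[
e^{-in^{2j+1}t}\hat\zeta_n(t)=\hat\phi_n\sum_k\int_0^t\alpha_{k,M}\,e^{in\beta}e^{-i((n-k)M+n^{2j+1})t'}dt'-\int_0^t(\hat g_p)_n\,e^{-in^{2j+1}t'}dt' .
\]
For fixed $n$ this tends to zero uniformly. Indeed, the term $k=n$ cancels the last integral in the limit, and the other terms are $O(1/M)$ after an integration by parts.

If $|n|>\max\Gamma$, both $(n-k)M$ and $n^{2j+1}$ have the sign of $n$. Integration by parts then gives
\[
|n|^{\sigma+1}|\hat\zeta_n(t)|\le C|n|^{5/4}\,\frac{1+|n|/M}{|n|^3}\le C|n|^{-3/4},
\]
which is square summable. By dominated convergence, $\zeta$ belongs to $C([0,\tau];H^{\sigma+1})$, is continuous in $p$, and tends to zero in that space uniformly in $p$.

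The function $v$ solves \eqref{moving} exactly when $r=v-\zeta$ solves \eqref{gen} with $b=\zeta$ and $e=g_p-\zeta\zeta_x$. Proposition~\ref{wp} gives existence, continuity and convergence. Since $\dot y(\tau)=-M$ and $y(\tau)\in2\pi\Z$, we have $u(\tau)=-M+v(\tau)$.
\end{proof}

\section{Creation of a fast mean flow in fixed time via large controls}\label{sec:ramp}

\subsection{Construction of the trajectory}
Fix $\tau>0$ and an initial mean $m\in\R$. Choose a smooth, concave, nondecreasing function $\chi$ with $\chi(x)=x$ for $x\le\frac12$ and $\chi(x)=1$ for $x\ge2$. For large $M$, put $M'=M+m+1$ and
\[
\mu(t)=M'\chi\Big(\frac{(1-t/\tau)^{-8}}{M'}\Big),\qquad\ell=\mu^{1/8},\qquad a=-\dot\mu .
\]
The function $\mu$ is smooth and nondecreasing on $[0,\tau]$. It starts at $1$ and equals $M'$ near $\tau$. On each compact subinterval of $[0,\tau)$ it is independent of $M$ once $M$ is large. Moreover,
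\begin{equation}\label{mu}
1\le\ell\le(1-t/\tau)^{-1},\qquad|\mu^{(k)}|\le C\ell^k\mu\quad(k=1,2,3).
\end{equation}
In this section, constants may depend on $s,\phi,\tau,m$, but never on $M$.

The input $a$ changes the mean from $m$ to $-M$. For $u^0=m+v$ with $v\in H_0^s$, we write
\[
u(\tau)=-M+\cA_Mv .
\]

\begin{proposition}\label{ramp}
The map $\cA_M$ is a well-defined homeomorphism of $H^s_0$. For every compact $K\subset H^s_0$ there is $M_0$ with the following properties.
\begin{itemize}
\item[(i)] The family $\{\cA_M|_K:M\ge M_0\}$ is relatively compact in $C(K;H^s_0)$.
\item[(ii)] For every $\varepsilon>0$ there is $\delta>0$ such that, for $M\ge M_0$, $v\in K$ and $w\in H^s_0$,
\[
\|w-\cA_Mv\|_s\le\delta\quad\Longrightarrow\quad\|\cA_M^{-1}w-v\|_s\le\varepsilon .
\]
\end{itemize}
\end{proposition}

We first remove the nearly stationary wave created by the force. Let $A=\mu+(-\partial_x^2)^j$. The function $q=u+\mu$ has constant mean $m+1$ and solves
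\[
q_t=\partial_x\big(Aq-\tfrac12q^2-\dot\mu\Phi\big).
\]
Define
\[
z_1=m+1+\dot\mu A^{-1}\Phi,\qquad z_2=A^{-1}\big(\partial_x^{-1}\dot z_1+\tfrac12\Pi (z_1^2)\big),\qquad z=z_1+z_2 .
\]
Then $r=q-z$ has mean zero and satisfies
\begin{equation}\label{req}
r_t=\partial_x\big(Ar-zr-\tfrac12r^2\big)+e,\qquad e=-\dot z_2-\partial_x\big(z_1z_2+\tfrac12z_2^2\big).
\end{equation}
The multipliers $A^{-1}$ and $\partial_xA^{-1}$ are bounded by $\ell^{-8}$ and $\ell^{-4}$. Since $\Phi\in H^\sigma$, \eqref{mu} gives
\begin{gather*}
\|\partial_t^kz_1\|_\sigma\le C\ell^{k+1}\quad(k\le2),\qquad\|z_1\|_{\sigma+1}\le C\ell^5,\\
\|\partial_t^kz_2\|_\sigma\le C\ell^{k-6}\quad(k\le1),\qquad\|z_2\|_{\sigma+1}\le C\ell^{-2}.
\end{gather*}
Consequently,
\begin{equation}\label{zb}
\|z\|_\sigma\le C\ell,\qquad\|\dot z\|_\sigma\le C\ell^2,\qquad\|z\|_{\sigma+1}\le C\ell^5,\qquad\|e\|_\sigma\le C\ell^{-1}.
\end{equation}
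Since $|\hat\phi_n|\le Cn^{-2}$, we also have
\[
\|\mu A^{-1}\Phi_x-\Phi_x\|_{L^\infty}\le C\sum_{n\neq0}\frac{n^{2j-2}}{\mu+n^{2j}}\le C\mu^{-1/4}.
\]
Together with $-\Phi_x\le\gamma$ and $0\le\dot\mu/\mu\le C\ell$, this yields the one-sided bound
\begin{equation}\label{onesided}
-z_x\le\gamma\,\dot\mu/\mu+C .
\end{equation}

Equation \eqref{req} is \eqref{gen} with $b=z-\mu$. Its initial value is $r(0)=v-\Pi z(0)$, where $z(0)$ does not depend on $M$. Near $\tau$ we have $z=m+1$, so $r(\tau)=\cA_Mv$. By Proposition~\ref{wp}, $\cA_M$ is a homeomorphism.

The estimates below use no property of $z$ and $e$ other than \eqref{zb} and \eqref{onesided}. Fej\'er means in $x$ preserve these bounds. We may therefore prove the estimates for smooth $z,e,r$, and pass to the limit in their integrated forms by Proposition~\ref{wp}.

\subsection{A modified energy}
The next lemma is a normal form argument in the spirit of \cite{Sha85}, performed on the energy. It removes the contribution of $(zr)_x$, whose coefficient is not uniformly integrable in time.

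\begin{lemma}\label{energy}
For large $M$ and every weight $W$, there is a time-dependent quadratic form $E_W$ with $\frac12\|\rho\|_W^2\le E_W(\rho)\le\frac32\|\rho\|_W^2$ and the following property. Every smooth solution of $\rho_t=\partial_x(A\rho-z\rho-h)+\tilde e$ satisfies
\begin{equation}\label{Eest}
\Big|\frac d{dt}E_W(\rho)+2\langle h_x,\rho\rangle_W\Big|\le C\big(\|\rho\|_W+\ell^{-3}\|h\|_W+\|\tilde e\|_W\big)\|\rho\|_W .
\end{equation}
Neither $C$ nor the lower bound on $M$ depends on $W$.
\end{lemma}

\begin{proof}
The symbol of $\partial_xA$ is $i\Omega_n$, where $\Omega_n=\mu n+n^{2j+1}$. Define the Hermitian form
\[
\cC(f,g)=\sum_{n\ne l}c_{nl}\,\hat z_{n-l}\hat f_l\overline{\hat g_n},\qquad c_{nl}=\frac{nW_n^2-lW_l^2}{\Omega_n-\Omega_l}.
\]
By \eqref{ident},
\begin{equation}\label{cancel}
2\operatorname{Re}\cC(\partial_xA\rho,\rho)=-2\langle(z\rho)_x,\rho\rangle_W .
\end{equation}
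Because $\mu>0$, \eqref{gap} and \eqref{mv} give
\[
|c_{nl}|\le C\,\frac{\max(W_n,W_l)^2}{\mu+l^2},\qquad|\dot c_{nl}|\le C\ell\,|c_{nl}|.
\]
Let $\dot\cC$ be the form obtained by differentiating the coefficients of $\cC$. From \eqref{tri}, \eqref{zb} and $|l|/(\mu+l^2)\le\ell^{-4}$, we get
\begin{equation}\label{Cb}
\ell^7|\cC(f,g)|+\ell^6|\dot\cC(f,g)|+\ell^3|\cC(f_x,g)|\le C_1\|f\|_W\|g\|_W .
\end{equation}

Fix $0<t_0<t_1<\tau$ such that $C_1\ell^{-7}\le\frac12$ on $[t_0,\tau]$ for large $M$. Take a smooth $\vartheta:[0,\tau]\to[0,1]$ that equals $0$ on $[0,t_0]$ and $1$ on $[t_1,\tau]$. Set
\[
E_W(\rho)=\|\rho\|_W^2-\vartheta\,\cC(\rho,\rho).
\]
By \eqref{cancel}, the expression inside the absolute value in \eqref{Eest} equals
\[
2\langle\tilde e,\rho\rangle_W-2(1-\vartheta)\langle(z\rho)_x,\rho\rangle_W-(\dot\vartheta\,\cC+\vartheta\,\dot\cC)(\rho,\rho)-2\vartheta\operatorname{Re}\cC\big(\tilde e-(z\rho+h)_x,\rho\big).
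\]
The second term is supported in $[0,t_1]$. There $\|z\|_{\sigma+1}\le C$, so \eqref{comm} bounds it. The terms containing $\cC$ are bounded by \eqref{Cb}, together with $\|z\rho\|_W\le C\ell\|\rho\|_W$.
\end{proof}

We apply the lemma twice, using \eqref{alg}, \eqref{comm} and Gronwall's lemma. With $\rho=r$ and $h=r^2/2$, any solution of \eqref{req} satisfies, for $t,t'\in[0,\tau]$,
\begin{equation}\label{growth}
1+\|r(t)\|_W\le C\big(1+\|r(t')\|_W\big)\exp\Big(C\Big|\int_{t'}^t\|r\|_2\Big|\Big).
\end{equation}
With $\rho=r-\tilde r$, $h=(r+\tilde r)\rho/2$ and the $H^1$ weight, any two solutions satisfy
\begin{equation}\label{lip}
\|(r-\tilde r)(t)\|_1\le C\|(r-\tilde r)(t')\|_1\exp\Big(C\Big|\int_{t'}^t(\|r\|_2+\|\tilde r\|_2)\Big|\Big).
\end{equation}

\subsection{Uniform bounds}

\begin{proof}[Proof of Proposition~\ref{ramp}]
Let $v\in K$. Constants may now depend on $K$. The first three steps bound $\int_0^\tau\|r\|_2$.

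\smallskip
\emph{Step 1: a first $L^2$ bound.} We have $\frac d{dt}\|r\|^2=-[z_xr^2]+2\langle e,r\rangle$. By \eqref{onesided} and Gronwall's lemma,
\begin{equation}\label{crude}
\|r\|^2\le C\mu^\gamma .
\end{equation}

\smallskip
\emph{Step 2: the Hamiltonian becomes coercive.} Set
\[
Q=\langle Ar,r\rangle,\qquad H=Q-[zr^2]-\tfrac13[r^3],\qquad\kappa=\tfrac34-\tfrac\gamma2\in(0,\tfrac14].
\]
Since $\sum_n(\mu+n^2)^{-1}\le C\mu^{-1/2}$,
\begin{equation}\label{Qb}
\|r\|\le\mu^{-1/2}Q^{1/2},\qquad\|r\|_{L^\infty}\le C\mu^{-1/4}Q^{1/2}.
\end{equation}
Estimate two factors of $r^3$ by \eqref{Qb} and the third by \eqref{crude}. This gives $|[r^3]|\le C\mu^{-\kappa}Q$, and therefore
\[
|H-Q|\le C_2\,\mu^{-\kappa}Q .
\]
Choose $t_2<\tau$ and $M_0$ such that $C_2\mu^{-\kappa}\le\frac12$ on $[t_2,\tau]$ for $M\ge M_0$. On $[0,t_2]$, Proposition~\ref{wp} bounds $\|r\|_2$, and hence $Q$, uniformly.

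Equation \eqref{req} reads $r_t=\frac12\partial_x\nabla H+e$. Using $\|A^{1/2}e\|\le C\mu^{1/2}$, we find
\[
\dot H=\dot\mu\|r\|^2-[\dot zr^2]+\langle e,2Ar-2zr-r^2\rangle\le\frac{\dot\mu}\mu Q+C(Q+\mu).
\]
On $[t_2,\tau]$ we have $Q\le(1+2C_2\mu^{-\kappa})H$, so
\[
\frac d{dt}\frac H\mu\le C\Big(1+\frac{\dot\mu}{\mu^{1+\kappa}}\Big)\Big(1+\frac H\mu\Big).
\]
Since $\int_0^\tau\dot\mu\,\mu^{-1-\kappa}\le1/\kappa$, it follows that $Q\le C\mu$ on $[0,\tau]$. By \eqref{Qb},
\begin{equation}\label{L2}
\|r\|\le C,\qquad\|r\|_{L^\infty}\le C\ell^2 .
\end{equation}

\smallskip
\emph{Step 3: a logarithmic $H^2$ bound.} Let $E$ be the energy of Lemma~\ref{energy} for the $H^2$ weight, and let $X=1+\|r\|_2^2$. By \eqref{L2},
\[
\ell^{-3}\|r^2\|_2\le C\ell^{-3}\|r\|_{L^\infty}\|r\|_2\le C\|r\|_2 .
\]
Hence $|\frac d{dt}E(r)+2\langle rr_x,r\rangle_2|\le CX$. By \eqref{GN} and \eqref{L2}, the quantity $Y=E(r)+P(r)+C_3$ is comparable to $X$ if $C_3$ is large. Using \eqref{cons}, and then \eqref{GN} and \eqref{zb}, we obtain
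\[
\dot Y\le CX+\big|\langle\nabla P(r),e-(zr)_x\rangle\big|\le CY+C\ell\,Y^{7/8}.
\]
This is a linear inequality for $Y^{1/8}$. By \eqref{mu},
\[
\|r(t)\|_2\le C\Big(1+\log\frac\tau{\tau-t}\Big)^4,\qquad\text{and so}\qquad\int_0^\tau\|r\|_2\,dt\le C .
\]

\smallskip
\emph{Step 4: proof of (i).} Choose an envelope for $K$. By \eqref{growth} and Step 3, $\sup_t\|r\|_W\le C$. Thus all the maps $\cA_M|_K$ take values in one compact subset of $H^s_0$. By \eqref{lip} they are uniformly Lipschitz in $H^1$, so by \eqref{upgrade} they are equicontinuous in $H^s$. The Arzel\`a--Ascoli theorem gives (i).

\smallskip
\emph{Step 5: proof of (ii).} Take $M_i\ge M_0$, $v_i\in K$ and $w_i$ with $\|w_i-\cA_{M_i}v_i\|_s\to0$. It suffices to show that $\|\cA_{M_i}^{-1}w_i-v_i\|_s\to0$. By (i), the set $\{w_i\}$ is relatively compact, so we can choose an envelope for $K\cup\{w_i\}$.

Let $r_i$ be the solution of \eqref{req} corresponding to $v_i$, and let $\tilde r_i$ be the solution with $\tilde r_i(\tau)=w_i$. For large $i$, let $[\tau_i,\tau]$ be the maximal interval on which $\|r_i-\tilde r_i\|_2\le1$. On this interval both $H^2$ norms have uniformly bounded integrals. By \eqref{growth}, both solutions are uniformly bounded there in $\|\cdot\|_W$. By \eqref{lip}, their difference tends to zero in $H^1$ uniformly, hence also in $H^s$ by \eqref{upgrade}. Since $s\ge2$, maximality forces $\tau_i=0$ for large $i$. Evaluating the difference at $t=0$ proves the claim.
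\end{proof}

\section{Proof of the main result}\label{sec:main}

Write $\check f(x)=f(-x)$. If $u$ solves \eqref{ctrl} on $[0,\tau]$ with profile $\check\phi$ and input $a$, then $u(\tau-t,-x)$ solves it with profile $\phi$ and input $-a(\tau-t)$. Conditions \eqref{hyp}, \eqref{gcd} and \eqref{lower} are unchanged when $\phi$ is replaced by $\check\phi$.

\subsection{Approximate controllability}

\begin{proposition}\label{approx}
Assume \eqref{hyp} and \eqref{gcd}. Let $T,\varepsilon>0$, $u^0\in H^s$ and $m^1\in\R$, and let $K\subset H^s_0$ be compact. There is a continuous map $F:K\to H^s_0$ such that, for each $p\in K$, we have $\|F(p)-p\|_s\le\varepsilon$ and a piecewise smooth input steers $u^0$ to $m^1+F(p)$ in time $T$.
\end{proposition}

\begin{proof}
Put $\tau=T/3$. Let $\cA_M$ be the map of Section~\ref{sec:ramp} for the profile $\phi$ and the mean $[u^0]$. Let $\cD_M$ be the corresponding map for $\check\phi$ and $m^1$, conjugated by the reflection $f\mapsto\check f$. By reversibility, one smooth input steers $-M+w$ to $m^1+\cD_M^{-1}w$ in time $\tau$, for every $w\in H^s_0$. Proposition~\ref{ramp} applies to $\cD_M$. Let $\delta$ be given by its part (ii).

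By part (i), there is a sequence $M\to\infty$ with $M\tau\in2\pi\Z$ along which
\[
w_M:=\cA_M\Pi u^0\to w^0,\qquad\cD_M\to\Psi\quad\text{in }C(K;H^s_0).
\]
Proposition~\ref{sat} gives controls $g_p$ with $\|\cR_\tau(w^0,g_p)-\Psi(p)\|_s<\delta/2$. For large $M$ in the sequence, the map $F_M$ of Proposition~\ref{close} then satisfies $\|F_M(p)-\cD_Mp\|_s\le\delta$ on $K$. The three stages are
\[
u^0\ \longrightarrow\ -M+w_M\ \longrightarrow\ -M+F_M(p)\ \longrightarrow\ m^1+\cD_M^{-1}F_M(p),
\]
and $F=\cD_M^{-1}\circ F_M$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
For sufficiency, take $m^1=[u^1]$ and $K=\{\Pi u^1\}$. If \eqref{gcd} fails, then $\phi$ has period $2\pi/d$ for some integer $d\ge2$. By uniqueness, so does every solution starting from $0$. Such functions are not dense in $H^s$.
\end{proof}

\subsection{A moment problem and a normal form}
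For a real function $y\in C^1([0,T])$, define
\[
(\cT_ya)_n=\int_0^Ta(t)\,e^{i(ny(t)-n^{2j+1}t)}\,dt,\qquad n\in\Z .
\]

\begin{lemma}\label{moment}
The operator $\cT_y:L^2((0,T);\mathbb C)\to\ell^2(\Z)$ is bounded, uniformly for $y$ in bounded subsets of $C^1$. For $y$ in a small ball of $C^1$ around $0$, it has a uniformly bounded right inverse $\cT_y^+$ with the following properties.
\begin{itemize}
\item[(i)] If $h_{-n}=\overline{h_n}$ for all $n$, then $\cT_y^+h$ is real.
\item[(ii)] If $y_i\to y$ in $C^1$ and $h^i\rightharpoonup h$ in $\ell^2$, then $\cT_{y_i}^+h^i\rightharpoonup\cT_y^+h$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Haraux's version of Ingham's theorem \cite{Har89}. It states that if $(\lambda_n)_{n\in\Z}$ is strictly increasing and $\lambda_{n+1}-\lambda_n\to\infty$ as $|n|\to\infty$, then $(e^{i\lambda_nt})$ is a Riesz sequence in $L^2(0,T)$ for every $T>0$. Hence the Gram matrix $G_0=\cT_0\cT_0^*$ is bounded and invertible.

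The Gram matrix $G_y$ has the same diagonal as $G_0$. For $n\ne l$, an integration by parts and \eqref{gap} give
\[
|(G_y-G_0)_{nl}|=\Big|\int_0^T\big(e^{i(n-l)y}-1\big)e^{-i(n^{2j+1}-l^{2j+1})t}dt\Big|\le\frac{C\|y\|_{C^1}}{n^2+l^2}.
\]
Thus $G_y-G_0$ is Hilbert--Schmidt, with norm at most $C\|y\|_{C^1}$. By dominated convergence it is continuous in $y$ for that norm. This proves boundedness, and for small $y$ we can set $\cT_y^+=\cT_y^*G_y^{-1}$.

The function $\cT_y^+h$ is the unique solution of $\cT_ya=h$ of least norm. Under the assumption in (i), its complex conjugate is also a solution, which proves (i).

For $\psi\in C^1([0,T])$, integration by parts gives $|(\cT_{y_i}\psi)_n|\le C/(1+n^2)$, so $\cT_{y_i}\psi\to\cT_y\psi$ in $\ell^2$. Since $G_{y_i}^{-1}h^i\rightharpoonup G_y^{-1}h$, we obtain (ii).
\end{proof}

For mean-zero $v,w$, let $B(v,w)$ be the mean-zero function with Fourier coefficients
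\[
\sum_{\substack{k+l=n\\kl\neq0}}\frac{n\,\hat v_k\hat w_l}{2(n^{2j+1}-k^{2j+1}-l^{2j+1})},\qquad n\ne0 .
\]
The symbol equals $1/(6kl)$ if $j=1$, and $1/(10kl(k^2+kl+l^2))$ if $j=2$. Therefore
\begin{equation}\label{Bb}
\|B(v,w)\|_\alpha\le C_\alpha\|v\|_{\alpha-1}\|w\|_{\alpha-1}\qquad(\alpha\ge1).
\end{equation}
Let $v\in L^\infty((0,T);H^s_0)$ solve \eqref{moving}. Differentiating each Fourier coefficient gives
\[
(\partial_t+\cL)B(v,v)=2B(v,f-vv_x)-vv_x .
\]
Hence, for $n\ne0$,
\begin{gather}
e^{-in^{2j+1}t}\hat v_n(t)=\hat v_n(0)+\hat\phi_n\big(\cT_y(a\mathbf 1_{[0,t]})\big)_n+\hat\cN_n(t),\label{nf}\\
\cN(t):=e^{t\cL}B(v,v)(t)-B(v,v)(0)-2\int_0^te^{t'\cL}B(v,f-vv_x)\,dt' .\notag
\end{gather}
With $S(t)=\sup_{[0,t]}\|v\|_s$, \eqref{Bb} gives
\begin{equation}\label{Nb}
\|\cN(t)\|_s\le C\big(S(t)^2+S(t)^3+S(t)\|a\|_{L^2}\big).
\end{equation}

\begin{lemma}\label{small}
Let $v^0\in H^s_0$ and $\|v^0\|_s+\|a\|_{L^2}\le\delta$, with $\delta$ small. Then \eqref{moving}, with $y(0)=\dot y(0)=0$ and $v(0)=v^0$, has a solution in $C([0,T];H^s_0)$, and $\|\cN(T)\|_s\le C\delta^2$. The map $(v^0,a)\mapsto\cN(T)$ is sequentially continuous for the weak topologies.
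\end{lemma}

\begin{proof}
Replace $\Phi$ by a Fourier partial sum, so that Proposition~\ref{wp} provides a solution. By \eqref{nf}, \eqref{Nb}, Lemma~\ref{moment} and continuity in time, $S(T)\le C\delta$ uniformly in the truncation. The $L^2$ difference estimate shows that these solutions converge in $C([0,T];L^2)$. The limit is a solution that is bounded by $C\delta$ in $H^s$ and continuous in $H^{s-1}$. Each term on the right of \eqref{nf} is then continuous in $H^s$, and hence so is $v$.

Suppose that the data converge weakly. Then $y$ converges in $C^1$. The solutions are bounded in $L^\infty((0,T);H^s)$, and their time derivatives are bounded in $L^2((0,T);H^{-3})$. By compactness and uniqueness, they converge in $C([0,T];H^1)$ to the solution with the limiting data. By \eqref{nf}, every Fourier coefficient of $\cN(T)$ converges.
\end{proof}

\subsection{Exact controllability}

\begin{proof}[Proof of Theorem~\ref{main}(ii), sufficiency]
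By reversibility, and since $T$ is arbitrary, it is enough to steer any $u^0\in H^s$ to $0$ in time $2T$. By \eqref{lower}, the set $Z=\{n\ne0:\hat\phi_n=0\}$ is finite. In particular \eqref{gcd} holds. Let $\Pi_Z$ be the projection onto the frequencies in $Z$. For small $\delta>0$, set
\[
K=\{p\in\Pi_ZH^s_0:\|p\|_s\le\delta\},\qquad\mathcal B=\{a\in L^2((0,T);\R):\|a\|_{L^2}\le\delta\}.
\]
Let $F$ be given by Proposition~\ref{approx}, with $m^1=0$ and $\varepsilon=\delta^2$.

For $(p,a)\in K\times\mathcal B$, solve \eqref{moving} from $v(0)=F(p)$ by Lemma~\ref{small}, and put
\[
d=F(p)-p+\cN(T),\qquad\|d\|_s\le C\delta^2 .
\]
Here $C$ does not depend on $\delta$ or $F$. By \eqref{nf},
\begin{equation}\label{end}
\dot y(T)=(\cT_ya)_0,\qquad e^{-in^{2j+1}T}\hat v_n(T)=\hat p_n+\hat\phi_n(\cT_ya)_n+\hat d_n\quad(n\ne0).
\end{equation}
Let $h_n=-\hat d_n/\hat\phi_n$ for $n\notin Z\cup\{0\}$, and $h_n=0$ otherwise. By \eqref{lower}, $\|h\|_{\ell^2}\le C\delta^2$. For small $\delta$, the map
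\[
(p,a)\longmapsto\big(-\Pi_Zd,\ \cT_y^+h\big)
\]
therefore sends $K\times\mathcal B$ into itself.

With the weak topology, this set is convex, compact and metrizable. The map is continuous by the continuity of $F$ and Lemmas~\ref{moment} and~\ref{small}. The Schauder--Tychonoff theorem provides a fixed point. At that point all the right-hand sides in \eqref{end} vanish. So $u^0$ is steered to $F(p)$ in time $T$, and then to $0$ in a further time $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii), necessity]
Let $\mathcal S_R$ be the set of solutions of \eqref{ctrl} with $u(0)=0$ and $\|a\|_{L^2}+\sup_t\|u\|_s\le R$. We claim that
\begin{equation}\label{claim}
n^s|\hat\cN_n(T)|\longrightarrow0\quad\text{as }n\to\infty,\ \text{uniformly on }\mathcal S_R .
\end{equation}
By \eqref{Bb}, the terms $B(v,v)$ and $B(v,f)$ contribute a bounded subset of $H^\sigma$, and $\sigma>s$. If $j=2$, the term $B(v,vv_x)$ is bounded in $H^{s+2}$, and \eqref{claim} follows.

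Now let $j=1$. Put $V=\partial_x^{-1}v$ and $b=(V^2)_x$. Then $B(v,vv_x)=-\frac1{12}\Pi(Vv^2-[v^2]V)$. By Leibniz's rule,
\[
\partial_x^sB(v,vv_x)=-\tfrac1{12}\,b\,\partial_x^sv+\text{a term bounded in }H^1 .
\]
Since $[b]=0$, it remains to estimate
\[
\sum_{l\ne0}\int_0^Te^{-i(n^3-(n-l)^3)t}\,\hat b_l(t)\,\eta_{n-l}(t)\,dt,\qquad\eta_k(t)=e^{-ik^3t}k^s\hat v_k(t).
\]
We have $|\eta_k|\le R$ and $|\hat b_l|\le C_Rl^{-2}$, so the tail of the sum is uniformly small. The equation gives $\|\dot\eta_k\|_{L^1}\le C_R|k|$. It also bounds $V_t$ in $L^2((0,T);L^2)$, so $\|\partial_t\hat b_l\|_{L^1}\le C_R|l|$. For fixed $l\neq0$ the frequency $n^3-(n-l)^3$ is of order $n^2$. An integration by parts shows that the corresponding term is $O(1/n)$ uniformly. This proves \eqref{claim}.

Suppose that \eqref{lower} fails. By \eqref{nf} and \eqref{claim}, there are positive integers $n_1<n_2<\dots$ such that
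\[
n_i^s|\hat u_{n_i}(T)|=n_i^s|\hat v_{n_i}(T)|<2^{-i}\qquad\text{for all }u\in\mathcal S_i .
\]
Every solution starting from $0$ lies in some $\mathcal S_i$. Hence $u^1=\sum_i2^{1-i}n_i^{-s}\cos(n_ix)\in H^s$ cannot be reached from $0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
A nonzero function supported in $\omega$ cannot have period $2\pi/d$ with $d\ge2$, so Theorem~\ref{main}(i) gives the first assertion. For the second, translate so that $0\in\omega$. Take a nonnegative $\chi_\omega\in C_c^\infty(\omega)$ equal to $1$ near $0$, and let $\phi(x)=\max(x,0)^{s-1}\chi_\omega(x)$. Then
\[
\hat\phi_n=\frac{(s-1)!}{2\pi(in)^s}+O(|n|^{-s-1}),
\]
so \eqref{hyp} and \eqref{lower} hold.
\end{proof}

\section{A mass-preserving input for the KdV equation}\label{sec:sine}

Here the missing sign is supplied by recurrence of the free flow, a classical device in finite dimensions \cite{Lob74}. A linear test as in \cite{Mon25} then supplies the even modes. We use the fact that every solution of KdV in $H^s_0$ is an almost periodic function of time with values in $H^s_0$. This follows from the Birkhoff coordinates of \cite{KP03}.

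\begin{proof}[Proof of Theorem~\ref{sine}]
Write $u\rightsquigarrow u'$ if $u'$ lies in the $H^s$ closure of the set of states reachable from $u$ at all times. This relation is transitive by Proposition~\ref{wp}, and it is closed in $u'$. Almost periodicity gives $u\rightsquigarrow\cR_t(u,0)$ for negative as well as positive $t$. Let
\[
\cE=\{\zeta\in H^s_0:\ u\rightsquigarrow u+c\zeta\ \text{ for all }u\in H^s_0,\ c\in\R\}.
\]
This is a closed subspace, and we must show that $\cE=H^s_0$.

\smallskip
\emph{Step 1: odd functions.} Lemma~\ref{kick} gives $\sin x\in\cE$. If $\zeta\in\cE$ is a trigonometric polynomial, the lemma and its time reversal give
\[
u\rightsquigarrow\cR_{\pm\theta}(u+\theta^{-1/2}\zeta,0)-\theta^{-1/2}\zeta\longrightarrow u\mp\zeta\zeta_x .
\]
By scaling and polarization,
\begin{equation}\label{polar}
(\zeta\tilde\zeta)_x\in\cE\quad\text{for all trigonometric polynomials }\zeta,\tilde\zeta\in\cE .
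\end{equation}
Induction with the products $\sin x\sin nx$ shows that $\cE$ contains all odd functions in $H^s_0$.

\smallskip
\emph{Step 2: odd forces.} Let $g(t,x)$ be smooth and odd in $x$. We show that $u\rightsquigarrow\cR_T(u,g)$. Approximate $G(t)=\int_0^tg$ by step functions $G_i$ that take values of $G$ and agree with it at $0$ and $T$. Alternate the free flow with translations by the jumps of $G_i$. The resulting trajectory, minus $G_i$, solves \eqref{gen} with $b=G_i$ and $e=-\cL G_i-G_i\partial_xG_i$. By Proposition~\ref{wp}, its endpoint converges to $\cR_T(u,g)$.

\smallskip
\emph{Step 3: one even function.} Take $\alpha,\beta\in C_c^\infty(0,1)$. For small $\epsilon$, consider the loop of odd diffeomorphisms
\[
X_t(x)=x+\epsilon\big(\alpha(t)\sin x+\beta(t)\sin2x\big),
\]
with velocity field $\zeta=\dot X_t\circ X_t^{-1}$. Apply the odd force $\lambda^2(\zeta_t+\zeta\zeta_x)(\lambda t)$ for time $1/\lambda$. The solution has the form $(\lambda\zeta+w)(\lambda t)$, where
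\[
w_t+(\zeta w)_x+\zeta_{xxx}=-\lambda^{-1}(w_{xxx}+ww_x),\qquad w(0)=u .
\]
As in Lemma~\ref{kick}, $w$ is bounded in an envelope norm on $[0,1]$ for large $\lambda$. The right-hand side is thus $O(1/\lambda)$ in $H^{-1}$. By \eqref{upgrade}, $w$ converges in $H^s$ to the solution with right-hand side zero.

Put $h=\log\partial_xX_t$. The limiting solution satisfies
\[
\partial_t\big(e^h\,w\circ X_t\big)=-\partial_x(\zeta_{xx}\circ X_t)=-\partial_x(e^{-h}h_{tx}).
\]
We have $X_0=X_1=\mathrm{id}$, $\int_0^1h_{tx}\,dt=0$ and $h=\epsilon(\alpha\cos x+2\beta\cos2x)+O(\epsilon^2)$. Therefore
\[
w(1)-u=\partial_x\int_0^1hh_{tx}\,dt+O(\epsilon^3)=-3\epsilon^2\Big(\int_0^1\alpha\dot\beta\,dt\Big)(\cos x+\cos3x)+O(\epsilon^3).
\]
The remainder is measured in $H^s$ and does not depend on $u$. Repeat this translation $n$ times with $\epsilon=n^{-1/2}$, and let $n\to\infty$. Since $\int\alpha\dot\beta$ can be any real number, $\xi:=\cos x+\cos3x$ belongs to $\cE$.

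\smallskip
\emph{Step 4: conclusion.} We have
\[
2\xi\sin x=\sin4x,\qquad2\cos4x\sin x=\sin5x-\sin3x,\qquad2\xi\sin2x=\sin5x+\sin3x .
\]
By \eqref{polar}, $\cE$ contains $\cos4x$, then $\cos3x$, and hence $\cos x$. The products $\cos x\sin nx$ give all the other cosines by induction. Thus $\cE=H^s_0$.
\end{proof}

\begin{remark}
Once $[\phi]\ne0$, the sign condition in \eqref{hyp} is used only to obtain $\gamma<3/2$ in \eqref{crude}. We do not know whether it can be removed. The following questions are also left open: whether Theorem~\ref{main} holds for $s=0,1$, and whether Theorem~\ref{sine} holds in a prescribed time or for the Kawahara equation. Our construction does not give the affine dependence on the data obtained in \cite{Mon25} with four inputs.
\end{remark}

\end{document}
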